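\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,times}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\GF}[1]{\mathrm{GF}(#1)}
\DeclareMathOperator{\rank}{rank}

\title{A Class of Solvable Networks with Few Coding Edges\\
and Nearly Minimal Linear Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each $\delta>0$ and each sufficiently large $m$, we construct a network
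with $m$ messages, one coding node, and $r$ coding edges, where $r$ depends only
on $\delta$. The network is solvable over every sufficiently large alphabet, but
its linear capacity is at most $m^{-1+\delta}$ over every finite field, ring, or
module. Routing already achieves $r/m$. In index coding terms, the broadcast rate
is bounded while the best vector linear rate is at least $m^{1-\delta}$.
In these networks a message may have many receivers. We also construct undirected
side-information graphs, with one receiver per message, whose broadcast rate is
bounded and whose vector linear rate is at least $m^{1/2-\delta}$.
Every solvable index coding network with $r$ coding edges has linear capacity
$\Omega(m^{-1+1/r})$, so in the first result $r$ must depend on $\delta$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We use the model of \cite{CZ,DFZ}. A \emph{network} is a finite acyclic directed
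multigraph in which certain nodes, the \emph{sources}, generate messages, and
certain nodes, the \emph{receivers}, demand messages. An \emph{alphabet} is a
finite set with at least two elements. In a \emph{$(k,n)$ code} over an alphabet
$\A$, every message lies in $\A^k$ and every edge carries an element of $\A^n$,
which an \emph{edge function} computes from the inputs of the edge's tail.
The code is a \emph{solution} if every receiver can always compute its demands
from its inputs. A network is \emph{solvable over $\A$} if it has a $(1,1)$
solution over $\A$.

When $\A$ is a module over a ring, a code is \emph{linear} if its edge and
decoding functions are given by matrices over the ring. This covers scalar and
vector linear codes over finite fields and rings. The \emph{capacity} of a network
is the supremum of $k/n$ over all $(k,n)$ solutions. Its \emph{linear capacity}
over $\A$ is the same supremum taken over linear solutions over $\A$.

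The networks in this paper come from index coding. An \emph{instance} $\I$
consists of a finite set $\X$ of messages and a finite set $\R$ of receivers.
Each $\rho\in\R$ has a \emph{demand} $x(\rho)\in\X$ and an \emph{interference set}
$U(\rho)\subseteq\X\setminus\{x(\rho)\}$. The receiver \emph{knows} every message
outside $U(\rho)\cup\{x(\rho)\}$. For an integer $r\ge1$, called the \emph{width},
the network $\Net(\I,r)$ has
\begin{itemize}[noitemsep]
\item[--] one source for each message, with one edge to a node $u$,
\item[--] $r$ parallel \emph{coding edges} from $u$ to a node $v$,
\item[--] one node for each receiver, with $r$ edges from $v$ and one edge from
the source of each message that it knows.
\end{itemize}
In a $(1,1)$ code, nothing is lost if all edges other than the coding edges simply
copy a symbol. The \emph{broadcast rate} of $\I$ is the infimum of
$\log|\Sigma|/\log|\A|$ over all maps $\A^{\X}\to\Sigma$ from whose value every
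receiver can find its demand, given the messages it knows. It is at most $r$
whenever $\Net(\I,r)$ is solvable.

An instance is a \emph{graph instance} if each message has exactly one receiver,
and the receiver of $x$ knows $y$ exactly when the receiver of $y$ knows $x$.
Such an instance is described by an undirected side-information graph.

A solvable network with $m$ messages has linear capacity at least $1/m$, because
the messages can be routed one at a time. For $\Net(\I,r)$ with $m\ge r$, routing
achieves $r/m$. We show that the linear capacity can be almost this small even
when $r$ is bounded.

\subsection{Previous work}

Dougherty, Freiling, and Zeger \cite{DFZ} found the first solvable network with no
linear solution. Its linear capacity is at most $10/11$ over every finite field.
Connelly and Zeger \cite{CZ} gave an infinite family of such networks, one for each
composite alphabet size. They combine components that require different
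characteristics, and solve them over a common alphabet by relabeling messages
non-linearly. We combine components in the same way. The upper bounds on linear
capacity in \cite{CZ} tend to $1$ as the networks grow.

For index coding, Bar-Yossef, Birk, Jayram, and Kol \cite{BBJK} characterized the
best scalar linear code by a rank minimization. Lubetzky and Stav \cite{LS}
constructed graphs on $m$ vertices with non-linear codes of length $m^{\epsilon}$
whose binary scalar linear codes need length $m^{1-\epsilon}$. They also obtained a
polynomial gap against scalar linear codes over all fields. El Rouayheb, Sprintson,
and Georghiades \cite{ESG} showed that vector linear index codes are insufficient.
Blasiak, Kleinberg, and Lubetzky \cite{BKL-lex} used lexicographic products to
separate vector linear from non-linear rates by a factor $m^{\epsilon}$ for some
fixed $\epsilon>0$, and raised the question of a factor $m^{1-\epsilon}$.
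In both \cite{LS} and \cite{BKL-lex}, the length of the non-linear code grows with
the gap. Bukh and Cox \cite{BC} studied the vector linear rate of a graph as a
fractional version of Haemers' bound, and showed that it depends on the
characteristic of the field.

Some weaker classes of codes are known to fail when the broadcast rate is bounded.
Alon, Hassidim, Lubetzky, Stav, and Weinstein \cite{AHLSW} showed this for codes
with one-bit messages. Blasiak, Kleinberg, and Lubetzky \cite{BKL-lp} gave graphs of
broadcast rate $3$ for which codes based on fractional clique covers need rate
$\Omega(m^{1/4})$.

\subsection{Our contributions}

For each $\delta\in(0,1/2)$ and each sufficiently large $m$, we construct two
networks $\Net_1(\delta,m)$ and $\Net_2(\delta,m)$ with $m$ messages. Their width
depends only on $\delta$, and both are solvable over every sufficiently large
alphabet. This includes all large prime sizes; alphabets of prime size are the
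subject of the first open question in \cite{CZ}.

Our main result, Theorem~\ref{thm:main}, shows that $\Net_1(\delta,m)$ has linear
capacity at most $m^{-1+\delta}$ over every module alphabet. Thus a bounded number
of non-linear transmissions can do the work of $m^{1-\delta}$ linear ones, whatever
the field and the vector dimension. The network $\Net_1(\delta,m)$ has polynomially
many receivers, and a message may be demanded by many of them.
The network $\Net_2(\delta,m)$ comes from a graph instance, and has linear capacity
at most $m^{-1/2+\delta}$. Both bounds hold even if the decoding functions are
non-linear. Theorem~\ref{thm:converse} shows that no fixed width can serve for all
$\delta$ in the first bound. We do not know whether the exponent $1/2$ for graphs
can be improved.

In the construction, each receiver assigns to each message a \emph{pattern} in
$\GF{q}^N$, where $q$ is a fixed power of a prime $p$. Its own demand has pattern
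$0$, and its interference set consists of the messages whose patterns lie in a
certain set $\Gamma$. In characteristic $p$, the set $\Gamma$ is distinguished from
$0$ by a square matrix of size proportional to $N$, to which each coordinate of the
pattern contributes rank at most one. This gives a code of bounded rate. In any
other characteristic, $\Gamma$ cannot be distinguished from $0$ by sums of functions
that each ignore a small fixed fraction of the coordinates. This forces a rate
exponential in $N$.

Several ingredients come from earlier work. Lemma~\ref{lem:rank} is a block form of
the rank argument for a graph and its complement \cite{LS,Peeters}, and playing two
characteristics against each other is as in \cite{Alon,LS}. Composing a dual witness
for degree with a fixed gadget is the idea of the pattern matrix method
\cite{Sherstov} and of its rank version \cite{PR}. Algebraic geometry codes with
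good products are used as in \cite{CC}. Evaluating a sparse character sum at the
multiples of one vector resembles the decoding of matching vector codes
\cite{Efremenko}. Theorem~\ref{thm:converse} follows the argument behind the
approximation algorithm of \cite{BKL-lp}, and is included for completeness.

Table~\ref{tab:summary} lists the constructions. Section~\ref{ssec:prelim} contains
preliminaries. Sections~\ref{sec:blocks}--\ref{sec:I0} build an instance that favors
one characteristic, and Section~\ref{sec:main} builds the main networks from it.
Section~\ref{sec:converse} treats arbitrary instances of a given width, and
Section~\ref{sec:open} lists open questions. Theorems and corollaries are proved
where they are stated, and lemmas are proved in the Appendix.

\begin{table}[ht]
\small\centering
\begin{tabular}{|p{12.2cm}r|}
\hline
\textbf{Constructions and properties} & \textbf{Location}\\ \hline\hline
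\textbf{Blocks} $B_1(q,Q)$ and $B_2(q,Q)$ & Section~\ref{sec:blocks}\\
$\cdot$ $B_1$ has at most $qQ$ labels; $B_2$ has $Q^2$ labels and is symmetric.
 & Lemma~\ref{lem:blocks}\\ \hline
\textbf{Pattern set} $\Gamma(p,a,N)$ & Section~\ref{sec:pattern}\\
$\cdot$ Distinguished from $0$ by a large matrix in characteristic $p$.
 & Lemma~\ref{lem:Phi}\\
$\cdot$ Not distinguished from $0$ by local functions in other characteristics.
 & Lemma~\ref{lem:mu}\\ \hline
\textbf{Instance} $\I_0(p,a,N,B)$ & Section~\ref{sec:I0}\\
$\cdot$ Linear rate bounded independently of $N$ in characteristic $p$.
 & Theorem~\ref{thm:upper}\\
$\cdot$ Linear rate exponential in $N$ in other characteristics, if $Q$ is large.
 & Theorem~\ref{thm:lower}\\ \hline
\textbf{Networks} $\Net_1(\delta,m)$ and $\Net_2(\delta,m)$, for large $m$
 & Section~\ref{sec:main}\\
$\cdot$ Solvable over every sufficiently large alphabet.
 & Theorem~\ref{thm:solv}\\
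$\cdot$ Linear capacities at most $m^{-1+\delta}$ and $m^{-1/2+\delta}$.
 & Theorem~\ref{thm:cap}\\
$\cdot$ Width independent of $m$; number of nodes polynomial in $m$.
 & Theorem~\ref{thm:size}\\ \hline
\textbf{Any solvable network} $\Net(\I,r)$ with $m$ messages
 & Section~\ref{sec:converse}\\
$\cdot$ Linear capacity $\Omega(m^{-1+1/r})$ over every finite field, for fixed $r$.
 & Theorem~\ref{thm:converse}\\ \hline
\end{tabular}
\caption{The constructions in this paper.}
\label{tab:summary}
\end{table}

\subsection{Preliminaries}\label{ssec:prelim}

We write $I_k$, or just $I$, for an identity matrix, and $\otimes$ for the Kronecker
product. Logarithms are to base $2$.

\begin{definition}
Let $\F$ be any field. A \emph{$(k,n)$ representation} of an instance $\I$ over $\F$,
where $k\ge1$, consists of an $n\times k$ matrix $E_x$ for each message $x$ and a
$k\times n$ matrix $D_\rho$ for each receiver $\rho$, such that
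\[
D_\rho E_{x(\rho)}=I_k
\qquad\text{and}\qquad
D_\rho E_y=0\quad(y\in U(\rho)).
\]
The \emph{linear rate} $\lambda_\F(\I)$ is the infimum of $n/k$ over all
representations of $\I$ over $\F$.
\end{definition}

For a finite field, this is the usual optimal vector linear rate of index coding.
The next lemma reduces all module alphabets to prime fields.

\begin{lemma}\label{lem:module}
Let $\A$ be a finite Abelian group and let $\ell$ be a prime dividing $|\A|$.
If $\Net(\I,r)$ has a $(k,n)$ solution over $\A$ whose edge functions are group
homomorphisms, then $\lambda_{\GF{\ell}}(\I)\le rn/k$.
\end{lemma}

\begin{definition}
The \emph{join} of instances $\I_1,\dots,\I_t$ is obtained by taking the disjoint
union of their messages and of their receivers, and keeping all demands and
interference sets. Thus each receiver knows all messages of the other parts.
\end{definition}

The next lemma is the only place where a non-linear operation is used.

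\begin{lemma}\label{lem:join}
Let $\I$ be the join of $\I_1,\dots,\I_t$.
\begin{itemize}[noitemsep]
\item[(a)] $\lambda_\F(\I)\ge\lambda_\F(\I_j)$ for every field $\F$ and every $j$.
\item[(b)] Suppose each $\I_j$ has a $(k_j,n_j)$ representation over a finite field
$\F_j$, and $r\ge2\sum_j n_j/k_j$. Then $\Net(\I,r)$ is solvable over every alphabet
of size at least $\max_j|\F_j|^{k_j}$.
\end{itemize}
\end{lemma}

Our lower bounds on linear rates come from the following lemma.

\begin{lemma}\label{lem:rank}
Let $\I$ be an instance with receiver set $\R\neq\varnothing$. Let $P$ be an
$\R\times\R$ matrix over a field $\F$ such that $P(\rho,\rho')=0$ whenever
$x(\rho')\notin U(\rho)$. Then
\[
\lambda_\F(\I)\ge\frac{|\R|}{\rank(I-P)}.
\]
\end{lemma}

\section{The building blocks
\texorpdfstring{$B_1(q,Q)$ and $B_2(q,Q)$}{B1(q,Q) and B2(q,Q)}}\label{sec:blocks}

A block supplies one coordinate of the pattern that a receiver assigns to a message.

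\begin{definition}\label{def:block}
Let $q$ be a prime power and let $Q\ge2$. A \emph{$(q,Q)$-block} consists of a finite
set $X$ of \emph{labels} and a finite nonempty set $\Omega$ of \emph{states},
together with
\begin{itemize}[noitemsep]
\item[--] for each $\omega\in\Omega$, a label $x(\omega)\in X$ and a function
$h_\omega:X\to\GF{q}$ with $h_\omega(x(\omega))=0$,
\item[--] for each nonzero $s\in\GF{q}$, a partition of $\Omega$ into sets of size
$Q$, called \emph{$s$-classes},
\end{itemize}
such that $h_\omega(x(\omega'))=s$ whenever $\omega$ and $\omega'$ are distinct
states in the same $s$-class.
\end{definition}

We use two blocks. In both, $Q$ is a prime power with $Q\ge q$.

In $B_1(q,Q)$, the label set $X$ has $1+(q-1)(Q-1)$ elements. A state is a function
$\omega:X\to\GF{q}$ that takes the value $0$ once and each nonzero value $Q-1$ times.
We set $h_\omega=\omega$ and let $x(\omega)$ be the zero of $\omega$. The $s$-class
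of $\omega$ consists of the states that agree with $\omega$ outside
$\omega^{-1}(\{0,s\})$.

In $B_2(q,Q)$, we take $X=\Omega=\GF{Q}^2$ and $x(\omega)=\omega$. Assign distinct
directions in this affine plane to the nonzero $s\in\GF{q}$. The $s$-classes are the
lines in the direction assigned to $s$. We set $h_\omega(\omega')=s$ if $\omega$ and
$\omega'$ are distinct points of an $s$-class, and $h_\omega(\omega')=0$ if there is
no such $s$.

\begin{lemma}\label{lem:blocks}
$B_1(q,Q)$ is a $(q,Q)$-block with at most $qQ$ labels.
$B_2(q,Q)$ is a $(q,Q)$-block with $Q^2$ labels, and it satisfies
$h_\omega(\omega')=h_{\omega'}(\omega)$ for all states $\omega,\omega'$.
\end{lemma}

\begin{example}
The definition of $B_1$ also makes sense for $q=3$ and $Q=2$. Then $X=\{1,2,3\}$,
and the states, written as words $\omega(1)\omega(2)\omega(3)$, fall into the
following classes.
\[
\begin{array}{|c|ccc|}\hline
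1\text{-classes} & \{012,\,102\} & \{021,\,120\} & \{201,\,210\}\\ \hline
2\text{-classes} & \{012,\,210\} & \{021,\,201\} & \{102,\,120\}\\ \hline
\end{array}
\]
For instance, the state $210$ has label $3$, and $h_{012}(3)=2$.
\end{example}

\section{The pattern set \texorpdfstring{$\Gamma(p,a,N)$}{Gamma(p,a,N)}}
\label{sec:pattern}

Let $p$ be a prime and let $a\ge2$ be an integer. Let $z$ be the least power of $p$
with $z\ge16a^2+2$, and put
\begin{equation}\label{eq:q}
q=q(p,a)=z^2 .
\end{equation}
Fix an additive subgroup $S$ of $\GF{q}$ whose order is the least power of $p$ that
is at least $2a$. Thus
\begin{equation}\label{eq:S}
2a\le|S|<2ap .
\end{equation}
For $b,b'\in\GF{q}^N$, let $\langle b,b'\rangle=\sum_i b_ib'_i$.

\begin{lemma}\label{lem:codes}
For each $N\ge q$ there are linear codes $C,C'\subseteq\GF{q}^N$ such that
\begin{itemize}[noitemsep]
\item[(a)] $\dim C\ge N/q$,
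\item[(b)] the coordinatewise product of any two words of $C$ lies in $C'$,
\item[(c)] every nonzero word of $C'$ has at most $N/(2a^2)$ zero entries.
\end{itemize}
\end{lemma}

Fix $N\ge q$ and such codes, and let $K=\dim C$. Choose a generator matrix of $C$
that contains $I_K$ as a submatrix, and call its columns $g_1,\dots,g_N\in\GF{q}^K$.
Let $c\in\GF{q}^N$ have entry $1$ at the $K$ columns forming this submatrix, and $0$
elsewhere. Let $\Lambda$ be the dual code of $C'$. The \emph{pattern set} is
\[
\Gamma=\Gamma(p,a,N)=\{sc+e:\ s\in S\setminus\{0\},\ e\in\Lambda\}.
\]

\subsection{The pattern set in characteristic \texorpdfstring{$p$}{p}}

For $b\in\GF{q}^N$, define the $K\times K$ matrix
\[
\Phi(b)=\sum_{i=1}^N b_i\,g_ig_i^{\mathsf T}.
\]

\begin{lemma}\label{lem:Phi}
$\Phi(sc+e)=sI_K$ for all $s\in\GF{q}$ and $e\in\Lambda$.
In particular, $0\notin\Gamma$.
\end{lemma}

\subsection{The pattern set in other characteristics}

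A function $f:\GF{q}^N\to\F$ is \emph{local} if it is a sum of functions, each of
which depends on at most $(1-1/a)N$ coordinates. The next lemma says that, away from
characteristic $p$, the values of a local function on $\Gamma$ determine its value
at $0$.

\begin{lemma}\label{lem:mu}
Let $\F$ be an algebraically closed field whose characteristic is not $p$. There is a
function $\mu:\Gamma\to\F$ such that every local $f:\GF{q}^N\to\F$ satisfies
\[
\sum_{b\in\Gamma}\mu(b)f(b)=f(0).
\]
\end{lemma}

\section{The instance \texorpdfstring{$\I_0(p,a,N,B)$}{I0(p,a,N,B)}}\label{sec:I0}

Let $p,a,q,N$ be as in Section~\ref{sec:pattern}. Let $B$ be a $(q,Q)$-block with
$Q\ge q$, label set $X$, and state set $\Omega$. The instance $\I_0=\I_0(p,a,N,B)$
has message set $X^N$ and receiver set $\Omega^N$. The \emph{pattern} of a message
$y=(y_1,\dots,y_N)$ at a receiver $\rho=(\omega_1,\dots,\omega_N)$ is
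\[
h_\rho(y)=\big(h_{\omega_1}(y_1),\dots,h_{\omega_N}(y_N)\big)\in\GF{q}^N .
\]
The demand and the interference set of $\rho$ are
\[
x(\rho)=\big(x(\omega_1),\dots,x(\omega_N)\big),
\qquad
U(\rho)=\{y\in X^N:\ h_\rho(y)\in\Gamma\}.
\]
Since $h_\rho(x(\rho))=0\notin\Gamma$, we have $x(\rho)\notin U(\rho)$.

\begin{remark}\label{rem:graph}
If $B=B_2(q,Q)$, then $\I_0$ is a graph instance. Indeed, receivers and messages are
indexed by the same set, and patterns are symmetric by Lemma~\ref{lem:blocks}.
\end{remark}

\subsection{Linear rate of \texorpdfstring{$\I_0$}{I0} in characteristic
\texorpdfstring{$p$}{p}}

\begin{theorem}\label{thm:upper}
The instance $\I_0(p,a,N,B)$ has a $(k,n)$ representation over $\GF{q}$ with
\[
k\le N^{2ap}
\qquad\text{and}\qquad
n/k\le(q|X|)^{2ap}.
\]
\end{theorem}

\begin{proof}
For a message $y$, let $\hat E_y$ be the $N|X|\times K$ matrix whose rows are indexed
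by the pairs $(i,\xi)\in\{1,\dots,N\}\times X$, with row $(i,\xi)$ equal to
$g_i^{\mathsf T}$ if $\xi=y_i$, and zero otherwise. For a receiver
$\rho=(\omega_1,\dots,\omega_N)$ and $s\in S\setminus\{0\}$, let $\hat D_{\rho,s}$ be
the $K\times N|X|$ matrix whose column $(i,\xi)$ is
$\big(c_i-s^{-1}h_{\omega_i}(\xi)\big)g_i$. Since $\Phi(c)=I_K$,
\begin{equation}\label{eq:DE}
\hat D_{\rho,s}\hat E_y
=\sum_{i=1}^N\big(c_i-s^{-1}h_{\omega_i}(y_i)\big)g_ig_i^{\mathsf T}
=I_K-s^{-1}\Phi(h_\rho(y)).
\end{equation}
Fix an order of $S\setminus\{0\}$ and define
\[
E_y=\bigotimes_{s\in S\setminus\{0\}}\hat E_y,
\qquad
D_\rho=\bigotimes_{s\in S\setminus\{0\}}\hat D_{\rho,s}.
\]
Then $D_\rho E_y$ is the Kronecker product of the matrices \eqref{eq:DE}.
If $y=x(\rho)$, then $h_\rho(y)=0$ and every factor is $I_K$. If $y\in U(\rho)$, then
by Lemma~\ref{lem:Phi} we have $\Phi(h_\rho(y))=sI_K$ for some
$s\in S\setminus\{0\}$, and the factor with this index is zero.

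So these matrices form a representation with $k=K^{|S|-1}$ and $n=(N|X|)^{|S|-1}$.
The bounds follow from $N/q\le K\le N$ and \eqref{eq:S}.
\end{proof}

\subsection{Linear rate of \texorpdfstring{$\I_0$}{I0} in other characteristics}

\begin{theorem}\label{thm:lower}
For every field $\F$ whose characteristic is not $p$,
\[
\lambda_\F\big(\I_0(p,a,N,B)\big)\ge\left(\frac{Q^{1-1/a}}{2q}\right)^{N}.
\]
\end{theorem}

\begin{proof}
A representation over $\F$ is also one over every extension of $\F$, so we may assume
that $\F$ is algebraically closed. Let $\mu$ be as in Lemma~\ref{lem:mu}.

For nonzero $s\in\GF{q}$, let $J_s$ be the $\Omega\times\Omega$ matrix over $\F$ whose
$(\omega,\omega')$ entry is $1$ if $\omega$ and $\omega'$ lie in the same $s$-class,
and $0$ otherwise. Its diagonal entries are $1$ and its rank is $|\Omega|/Q$.
Put $J_0=0$. For every $s\in\GF{q}$,
\begin{equation}\label{eq:support}
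(I-J_s)(\omega,\omega')\ne0
\quad\Longrightarrow\quad
h_\omega(x(\omega'))=s .
\end{equation}
For $s=0$ this holds because then $\omega=\omega'$. For $s\neq0$ it holds because then
$\omega$ and $\omega'$ are distinct states of one $s$-class.

Define an $\Omega^N\times\Omega^N$ matrix by
\[
P=\sum_{b\in\Gamma}\mu(b)\,(I-J_{b_1})\otimes\cdots\otimes(I-J_{b_N}).
\]
If $P(\rho,\rho')\ne0$, then the term of some $b\in\Gamma$ has a nonzero
$(\rho,\rho')$ entry. By \eqref{eq:support}, $h_\rho(x(\rho'))=b$, and hence
$x(\rho')\in U(\rho)$. So $P$ satisfies the hypothesis of Lemma~\ref{lem:rank}, and it
remains to bound the rank of $I-P$.

For $T\subseteq\{1,\dots,N\}$ and $b\in\GF{q}^N$, let $J_{T,b}$ be the Kronecker product
whose $i$th factor is $J_{b_i}$ if $i\in T$, and $I$ otherwise. Expanding $P$ gives
\[
P=\sum_T(-1)^{|T|}M_T,
\qquad\text{where}\quad
M_T=\sum_{b\in\Gamma}\mu(b)J_{T,b}.
\]
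Each entry of $J_{T,b}$ depends only on the coordinates $b_i$ with $i\in T$. So if
$|T|\le(1-1/a)N$, then Lemma~\ref{lem:mu} gives $M_T=J_{T,0}$. This matrix is $I$ when
$T$ is empty, and $0$ otherwise. Therefore
\begin{equation}\label{eq:tail}
I-P=-\sum_{|T|>(1-1/a)N}(-1)^{|T|}M_T .
\end{equation}

Let $W\subseteq\F^\Omega$ be the sum of the column spaces of all the $J_s$, so that
$\dim W\le(q/Q)|\Omega|$. For every $b$, the columns of $J_{T,b}$ lie in the tensor
product whose $i$th factor is $W$ if $i\in T$, and $\F^\Omega$ otherwise. This space
does not depend on $b$, so $\rank M_T\le(q/Q)^{|T|}|\Omega|^N$. Since $q\le Q$ and
\eqref{eq:tail} has at most $2^N$ terms,
\[
\rank(I-P)\le2^N(q/Q)^{(1-1/a)N}|\Omega|^N
\le\left(\frac{2q}{Q^{1-1/a}}\right)^N|\Omega|^N .
\]
The theorem now follows from Lemma~\ref{lem:rank}.
\end{proof}

\begin{corollary}\label{cor:char}
For each prime $p$ and each $\delta>0$, there are graph instances with arbitrarily many
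messages $m$ whose linear rate is bounded over $\GF{p}$, and is at least
$m^{1/2-\delta}$ over every field whose characteristic is not $p$.
\end{corollary}

\begin{proof}
Take $a\ge\max(2,1/\delta)$, a prime power $Q\ge(2q)^a$, and $B=B_2(q,Q)$, and let $N$
grow. Then $m=Q^{2N}$, and Theorem~\ref{thm:lower} gives the lower bound
$Q^{(1-2/a)N}=m^{1/2-1/a}$. The representation in Theorem~\ref{thm:upper}, viewed over
the subfield $\GF{p}$, has a ratio $n/k$ bounded independently of $N$.
\end{proof}

\section{The networks
\texorpdfstring{$\Net_1(\delta,m)$ and $\Net_2(\delta,m)$}{N1 and N2}}\label{sec:main}

Fix $\delta\in(0,1/2)$ and let $a=\lceil3/\delta\rceil$. Let $q_2=q(2,a)$ and
$q_3=q(3,a)$ be as in \eqref{eq:q}. Let $Q$ be the least power of $2$ such that
\begin{equation}\label{eq:Q}
Q\ge(2q_p)^a\qquad(p=2,3),
\end{equation}
and put
\[
r=6Q^{18a},\qquad\theta_1=1+1/a,\qquad\theta_2=2 .
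\]
All these numbers depend only on $\delta$. By Lemma~\ref{lem:blocks} and \eqref{eq:Q},
the block $B_j(q_p,Q)$ has at most $Q^{\theta_j}$ labels.

Let $j\in\{1,2\}$. Given $m$, let $N$ be the largest integer with
\begin{equation}\label{eq:N}
2Q^{\theta_jN}\le m .
\end{equation}
We assume throughout that $m$ is large enough that $N\ge\max(q_2,q_3)$. The instances
\[
\I_0\big(2,a,N,B_j(q_2,Q)\big)
\qquad\text{and}\qquad
\I_0\big(3,a,N,B_j(q_3,Q)\big)
\]
have at most $m$ messages in total. Let $\I_j(\delta,m)$ be their join with a third
instance that brings the number of messages up to exactly $m$. In this third instance,
which may be empty, each message has one receiver and all interference sets are empty.
Finally, define
\[
\Net_j(\delta,m)=\Net\big(\I_j(\delta,m),\,r\big).
\]

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/2)$ and let $m$ be sufficiently large in terms of $\delta$.
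The networks $\Net_1(\delta,m)$ and $\Net_2(\delta,m)$ each have $m$ messages and $r$
coding edges, where $r$ depends only on $\delta$. Moreover:
\begin{enumerate}[noitemsep]
\item Both networks are solvable over every sufficiently large alphabet.
\item $\Net_1(\delta,m)$ has linear capacity at most $m^{-1+\delta}$ over every module
alphabet.
\item $\Net_2(\delta,m)$ comes from a graph instance, and has linear capacity at most
$m^{-1/2+\delta}$ over every module alphabet.
\item The instances $\I_1(\delta,m)$ and $\I_2(\delta,m)$ have broadcast rate at most
$r$. Over every field, their linear rates are at least $m^{1-\delta}$ and
$m^{1/2-\delta}$, respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
A join of graph instances is a graph instance, so $\I_2(\delta,m)$ is one by
Remark~\ref{rem:graph}. The other assertions follow from Theorems~\ref{thm:solv}
and~\ref{thm:cap} below.
\end{proof}

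\subsection{Solvability of \texorpdfstring{$\Net_j(\delta,m)$}{Nj}}

\begin{theorem}\label{thm:solv}
For $j=1,2$, the network $\Net_j(\delta,m)$ is solvable over every alphabet $\A$ with
$\log|\A|\ge(\log m)^{6a}$.
\end{theorem}

\begin{proof}
For $p=2,3$, the label set $X$ of $B_j(q_p,Q)$ satisfies $q_p|X|\le Q^3$.
By Theorem~\ref{thm:upper}, the corresponding part of $\I_j(\delta,m)$ has a
$(k_p,n_p)$ representation over $\GF{q_p}$ with $k_p\le N^{6a}$ and
$n_p/k_p\le Q^{18a}$. The third part has a $(1,1)$ representation over $\GF{2}$ in
which every matrix equals $1$. We have $r\ge2(2Q^{18a}+1)$, and by \eqref{eq:N},
\[
k_p\log q_p\le(N\log Q)^{6a}\le(\log m)^{6a}.
\]
So Lemma~\ref{lem:join}(b) applies.
\end{proof}

\subsection{Capacity and linear capacity of \texorpdfstring{$\Net_j(\delta,m)$}{Nj}}

\begin{theorem}\label{thm:cap}
Let $j\in\{1,2\}$ and let $m$ be sufficiently large in terms of $\delta$. Then:
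\begin{itemize}[noitemsep]
\item[(a)] $\Net_j(\delta,m)$ has capacity $1$.
\item[(b)] $\lambda_\F(\I_j(\delta,m))\ge r\,m^{1/j-\delta}$ for every field $\F$.
\item[(c)] Every $(k,n)$ solution of $\Net_j(\delta,m)$ over a finite Abelian group,
whose edge functions are homomorphisms, has $k/n\le m^{-1/j+\delta}$. In particular,
this holds for every linear solution over a module alphabet.
\end{itemize}
\end{theorem}

\begin{proof}
The capacity is at least $1$ by Theorem~\ref{thm:solv}. Every path from the source of
$x(\rho)$ to the receiver $\rho$ uses the single edge from that source to $u$, so every
$(k,n)$ solution has $k\le n$. This proves (a).

Given $\F$, choose $p\in\{2,3\}$ different from its characteristic.
Lemma~\ref{lem:join}(a), Theorem~\ref{thm:lower}, and \eqref{eq:Q} give
\[
\lambda_\F(\I_j(\delta,m))\ge\left(\frac{Q^{1-1/a}}{2q_p}\right)^N\ge Q^{(1-2/a)N}.
\]
By the maximality of $N$ in \eqref{eq:N}, we have $Q^N>(m/2)^{1/\theta_j}/Q$. Hence
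\[
\lambda_\F(\I_j(\delta,m))\ge\frac{m^{(1-2/a)/\theta_j}}{2Q}.
\]
The exponent is $1-3/(a+1)$ for $j=1$, and $1/2-1/a$ for $j=2$. In both cases it is
strictly greater than $1/j-\delta$. Since $Q$ and $r$ depend only on $\delta$, part (b)
holds for large $m$, with a threshold that does not depend on $\F$.

For (c), let $\ell$ be a prime dividing the alphabet size. By Lemma~\ref{lem:module}
and part (b), $rn/k\ge\lambda_{\GF{\ell}}(\I_j(\delta,m))\ge r\,m^{1/j-\delta}$.
\end{proof}

\subsection{Size of \texorpdfstring{$\Net_j(\delta,m)$}{Nj}}

\begin{theorem}\label{thm:size}
The width satisfies $\log r=O(\delta^{-2}\log(1/\delta))$. For fixed $\delta$, the
number of nodes of $\Net_1(\delta,m)$ is bounded by a polynomial in $m$.
The network $\Net_2(\delta,m)$ has $2m+2$ nodes.
\end{theorem}

\begin{proof}
By \eqref{eq:q}, $q_2$ and $q_3$ are $O(a^4)$. Hence $\log Q=O(a\log a)$ and
$\log r=O(a^2\log a)$. Each network has $m+2$ nodes other than its receivers.
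The block $B_1(q_p,Q)$ has at most $Q^{Q^2}$ states, and $Q^N\le m$, so
$\Net_1(\delta,m)$ has at most $2m^{Q^2}+m$ receivers. The network $\Net_2(\delta,m)$
has exactly $m$ receivers.
\end{proof}

\section{The networks \texorpdfstring{$\Net(\I,r)$}{N(I,r)} of a fixed width}
\label{sec:converse}

We now show that the width in Theorem~\ref{thm:main} must grow as $\delta$ tends to $0$.
A \emph{chain} of length $t$ is a sequence of receivers $\rho_1,\dots,\rho_t$ with
$x(\rho_{i'})\in U(\rho_i)$ whenever $i<i'$. A set $T$ of messages \emph{serves} a
receiver $\rho$ if $x(\rho)\in T$ and $T\cap U(\rho)=\varnothing$.

\begin{lemma}\label{lem:chain}
If $\Net(\I,r)$ is solvable, then every chain in $\I$ has length at most $r$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Let $d,t\ge1$ be integers. Let $Y$ be a set of at most $d^t$ messages, each demanded by
some receiver, such that every chain with all its demands in $Y$ has length at most
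$t$. Then the subsets of $Y$ can be given non-negative rational weights, of total at
most $3td^{t-1}$, so that each receiver with demand in $Y$ is served by sets of total
weight at least $1$.
\end{lemma}

\begin{theorem}\label{thm:converse}
If $\I$ has $m$ messages and $\Net(\I,r)$ is solvable, then the linear capacity of
$\Net(\I,r)$ over every finite field is at least
\[
\frac{1}{3\lceil m^{1/r}\rceil^{\,r-1}} .
\]
\end{theorem}

\begin{proof}
Let $d=\lceil m^{1/r}\rceil$. By Lemma~\ref{lem:chain}, we can apply
Lemma~\ref{lem:cover} with $t=r$ to the set of all demanded messages. Let $k$ be a
common denominator of the weights, and let $n=3d^{r-1}k$. Repeat each set $k$ times its
weight. This gives a list $T_1,T_2,\dots$ of at most $rn$ sets, at least $k$ of which
serve any given receiver.

In a finite extension $\F'$ of the given field, choose distinct elements
$\alpha_1,\dots,\alpha_{rn}$. View the value of each message $x$ as a polynomial $w_x$
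over $\F'$ of degree less than $k$. Since $k\le n$, each source can send its whole
message on each of its edges. Let the coding edges carry the symbols
$\sum_{x\in T_i}w_x(\alpha_i)$, and let $v$ forward them. If $T_i$ serves $\rho$, then
$\rho$ can subtract the terms it knows and obtain $w_{x(\rho)}(\alpha_i)$. It obtains
at least $k$ such values and interpolates. This is a $(k,n)$ linear solution over
$\F'$, and hence gives a linear solution with the same ratio over the given field.
\end{proof}

\begin{corollary}\label{cor:width}
Suppose that, for arbitrarily large $m$, there is a solvable network $\Net(\I,r)$ of a
fixed width $r$ with $m$ messages whose linear capacity over some finite field is at
most $m^{-1+\delta}$. Then $r\ge1/\delta$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:converse}, $m^{-1+\delta}=\Omega(m^{-1+1/r})$ along these values of
$m$, so $\delta\ge1/r$.
\end{proof}

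\section{Open Questions}\label{sec:open}

\begin{enumerate}
\item Are there graph instances of bounded broadcast rate whose linear rate over every
field is at least $m^{1-\delta}$? Theorem~\ref{thm:main} gives $m^{1/2-\delta}$.

\item How large must the width be for a solvable network $\Net(\I,r)$ to have linear
capacity at most $m^{-1+\delta}$, for arbitrarily large $m$?
By Corollary~\ref{cor:width} and Theorem~\ref{thm:size}, the answer lies between
$1/\delta$ and $2^{O(\delta^{-2}\log(1/\delta))}$.

\item Our solutions run linear codes of characteristics $2$ and $3$ side by side.
Are there instances of bounded broadcast rate on which every such combination of linear
codes over different fields needs a rate polynomial in $m$?
\end{enumerate}

\appendix
\section{Appendix - Proofs of Lemmas}

\subsection{Proofs of Lemmas in Section~\ref{sec:intro}}

\begin{proof}[Proof of Lemma~\ref{lem:module}]
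If each message $x$ has value $w_x\in\A^k$, then the coding edges together carry
$\sum_x\phi_x(w_x)$ for some homomorphisms $\phi_x:\A^k\to\A^{rn}$. The subgroup
$H=\{g\in\A:\ell g=0\}$ is a vector space over $\GF{\ell}$, of dimension $d\ge1$ by
Cauchy's theorem. Each $\phi_x$ maps $H^k$ linearly into $H^{rn}$. Let $E_x$ be the
$rnd\times kd$ matrix of this restriction.

Fix a receiver $\rho$. Suppose the messages in $U(\rho)\cup\{x(\rho)\}$ take values in
$H^k$, all other messages are zero, and $\sum_xE_xw_x=0$. Then all inputs of $\rho$ are
zero, just as when every message is zero, so $w_{x(\rho)}=0$. Hence $E_{x(\rho)}$ is
injective, and its image meets the sum of the images of the $E_y$, $y\in U(\rho)$, only
in $0$. So there is a matrix $D_\rho$ with $D_\rho E_{x(\rho)}=I$ and $D_\rho E_y=0$ for
all $y\in U(\rho)$. This gives a $(kd,rnd)$ representation over $\GF{\ell}$.
\end{proof}

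\begin{proof}[Proof of Lemma~\ref{lem:join}]
A representation of $\I$ restricts to one of $\I_j$, which proves (a).

For (b), let $d_j$ be the least integer with $|\F_j|^{k_jd_j}\ge|\A|$. Then
\[
|\F_j|^{k_jd_j}\le|\A|\,|\F_j|^{k_j}\le|\A|^2 .
\]
Choose an injection $\pi_j$ from $\A$ into the $k_j\times d_j$ matrices over $\F_j$.
Given message values $w_x\in\A$, the node $u$ computes
\[
Z_j=\sum_{x\text{ in }\I_j}E_x\,\pi_j(w_x)\qquad(j=1,\dots,t).
\]
The matrix $Z_j$ takes at most $|\F_j|^{n_jd_j}\le|\A|^{2n_j/k_j}$ values. So the tuple
$(Z_1,\dots,Z_t)$ takes at most $|\A|^r$ values, and it can be sent on the coding edges
and forwarded to all receivers. A receiver $\rho$ of $\I_j$ computes $D_\rho Z_j$. This
equals $\pi_j(w_{x(\rho)})$ plus terms that involve only messages known to $\rho$.
The receiver subtracts those terms and inverts $\pi_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
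Take a $(k,n)$ representation. Let $D$ and $E$ be the block diagonal matrices with
blocks $D_\rho$ and $E_{x(\rho)}$, respectively, for $\rho\in\R$. The $(\rho,\rho')$
block of $D\,\big((I-P)\otimes I_n\big)\,E$ is
\[
(I-P)(\rho,\rho')\;D_\rho E_{x(\rho')} .
\]
Since $x(\rho)\notin U(\rho)$, the diagonal of $P$ is zero, so each diagonal block is
$I_k$. If $\rho\ne\rho'$, then either $P(\rho,\rho')=0$ or $x(\rho')\in U(\rho)$, and in
both cases the block is zero. The product is therefore the identity matrix of size
$k|\R|$, and so $k|\R|\le n\rank(I-P)$.
\end{proof}

\subsection{Proofs of Lemmas in Section~\ref{sec:blocks}}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
In $B_1(q,Q)$ we have $|X|=1+(q-1)(Q-1)\le qQ$. Fix a state $\omega$ and $s\ne0$, and let
$Y=\omega^{-1}(\{0,s\})$, so that $|Y|=Q$. A state that agrees with $\omega$ outside $Y$
must be $0$ at one point of $Y$ and $s$ on the rest of $Y$. There are $Q$ such states,
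and each of them gives the same set $Y$. So the $s$-classes partition $\Omega$ into sets
of size $Q$. If $\omega'\ne\omega$ lies in the $s$-class of $\omega$, then
$x(\omega')\in Y\setminus\{x(\omega)\}$, and hence $h_\omega(x(\omega'))=s$.

In $B_2(q,Q)$, the plane has $Q+1\ge q-1$ directions, and the lines of one direction
partition it into sets of size $Q$. Two distinct points lie on exactly one line. Hence
$h_\omega(\omega')$ is well defined and symmetric, and it has the properties in
Definition~\ref{def:block}.
\end{proof}

\subsection{Proofs of Lemmas in Section~\ref{sec:pattern}}

\begin{proof}[Proof of Lemma~\ref{lem:codes}]
We use the following result of Garcia and Stichtenoth \cite{GS}: for every prime power
$z$ and every $j\ge1$, there is a function field with constant field $\GF{z^2}$ that has
genus at most $z^j$ and at least $(z-1)z^j$ rational places.

We also use three standard facts \cite{Stichtenoth}. Let $P_\infty$ be a rational place
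of a function field of genus $g$, and let $L(d)$ be the space of functions with a pole
of order at most $d$ at $P_\infty$ and no other pole. Then $\dim L(d)\ge d+1-g$, a nonzero
function in $L(d)$ has at most $d$ zeros, and a product of two functions in $L(d)$ lies
in $L(2d)$.

Let $j$ be the largest integer with $N_0=(z-2)z^j\le N$. Since $N\ge z^2$, we have
$j\ge1$, and by maximality $z^j>N/z^2=N/q$. In the function field above, choose a
rational place $P_\infty$ and $N_0$ other rational places. Form a list $P_1,\dots,P_N$ of
these other places in which each occurs at most $\lceil N/N_0\rceil\le2N/N_0$ times.
Let $C$ and $C'$ be the images of $L(2z^j)$ and $L(4z^j)$ under the map
$f\mapsto(f(P_1),\dots,f(P_N))$. Then (b) holds.

The image of a nonzero $f\in L(4z^j)$ has at most
\[
4z^j\cdot\frac{2N}{N_0}=\frac{8N}{z-2}\le\frac{N}{2a^2}
\]
zero entries. This proves (c), and shows that the map is injective on $L(4z^j)$.
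Therefore $\dim C\ge2z^j+1-z^j>N/q$, which proves (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
The columns $g_i$ with $c_i=1$ are the standard basis vectors, so $\Phi(c)=I_K$. Each
entry of $\Phi(e)$ is the inner product of $e$ with the coordinatewise product of two
rows of the generator matrix. That product lies in $C'$, so $\Phi(e)=0$ for
$e\in\Lambda$. Since $\Phi$ is linear, $\Phi(sc+e)=sI_K$. Finally, $K\ge1$ and
$\Phi(0)=0$, so $0\notin\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mu}]
Call a word in $\GF{q}^N$ \emph{light} if it has at least $N/a$ zero entries. We first
show, by a Johnson-type count, that each coset of $C'$ contains fewer than $2a$ light
words. Suppose that some coset contains $2a$ of them, with sets of zero positions
$Z_1,\dots,Z_{2a}$. The difference of two of these words is a nonzero word of $C'$, so
$|Z_i\cap Z_{i'}|\le N/(2a^2)$ for $i\ne i'$. Then
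\[
N\ge\Big|\bigcup_iZ_i\Big|
\ge2a\cdot\frac Na-\binom{2a}{2}\frac{N}{2a^2}
=N+\frac{N}{2a},
\]
which is impossible.

Let $\zeta\in\F$ be a primitive $p$th root of unity. Put
$\psi(y)=\zeta^{\mathrm{Tr}(y)}$, where $\mathrm{Tr}$ is the trace from $\GF{q}$ to
$\GF{p}$. Since $p$ is invertible in $\F$, the characters of any finite elementary
Abelian $p$-group form a basis of the $\F$-valued functions on that group. In particular,
a function of the coordinates in a set $T$ is a linear combination of the characters
$b\mapsto\psi(\langle w,b\rangle)$ with $w$ supported in $T$. So every local function has
the form
\[
f(b)=\sum_{w\text{ light}}f_w\,\psi(\langle w,b\rangle)\qquad(f_w\in\F).
\]

We claim that if such an $f$ vanishes on $\Gamma$, then $f(0)=0$. Because $\Lambda$ is
linear over $\GF{q}$, the character $e\mapsto\psi(\langle w,e\rangle)$ of $\Lambda$ is
trivial exactly when $w\in\Lambda^\perp=C'$. So each coset $H$ of $C'$ determines a
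character $\chi_H$ of $\Lambda$, and different cosets determine different characters.
For $s\in S$ and $e\in\Lambda$ we have
\[
f(sc+e)=\sum_H\varphi_H(s)\,\chi_H(e),
\qquad\text{where}\quad
\varphi_H(s)=\sum_{\substack{w\in H\\ w\text{ light}}}f_w\,\psi(s\langle w,c\rangle).
\]
For $s\ne0$ the left side vanishes for all $e\in\Lambda$. The characters $\chi_H$ are
linearly independent, so $\varphi_H(s)=0$ for every $H$ and every $s\in S\setminus\{0\}$.

It follows that, when $\varphi_H$ is expanded in the characters of $S$, all $|S|$
coefficients equal $\varphi_H(0)/|S|$. On the other hand, $\varphi_H$ is by definition a
linear combination of fewer than $2a\le|S|$ characters of $S$. So some coefficient is
zero, and $\varphi_H(0)=0$. Hence $f(0)=\sum_H\varphi_H(0)=0$, as claimed.

Thus, on the vector space of local functions, evaluation at $0$ vanishes on the common
kernel of the evaluations at the points of $\Gamma$. It is therefore a linear combination
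of those evaluations, and we take $\mu(b)$ to be the coefficients.
\end{proof}

\subsection{Proofs of Lemmas in Section~\ref{sec:converse}}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Take a $(1,1)$ solution over $\A$ and a chain $\rho_1,\dots,\rho_t$. The $t$ demands are
distinct. Fix the values of all other messages. Among these demands, $\rho_i$ knows at
most $x(\rho_1),\dots,x(\rho_{i-1})$. By induction on $i$, the symbols on the coding edges
determine the values of all $t$ demands. Hence $|\A|^t\le|\A|^r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use induction on $t$. If $t=1$, then $U(\rho)\cap Y$ is empty for each receiver $\rho$
with demand in $Y$, since otherwise there would be a chain of length $2$. So it suffices
to give the set $Y$ weight $1$.

Let $t\ge2$ and $\Delta=d^{t-1}$. Start with $Y'=Y$. While some receiver $\rho$ with
demand in $Y'$ has $|U(\rho)\cap Y'|\ge\Delta$, remove from $Y'$ a piece consisting of
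$\Delta$ elements of $U(\rho)\cap Y'$. At most $d$ pieces are removed. A chain with its
demands in one piece can be lengthened by placing the corresponding $\rho$ in front, so
it has length at most $t-1$. By induction, the receivers with demands in the pieces can
be served by sets of total weight at most $d\cdot3(t-1)d^{t-2}=3(t-1)\Delta$.

At the end, each receiver with demand in $Y'$ has at most $\Delta-1$ elements of its
interference set in $Y'$. A random subset of $Y'$, containing each element independently
with probability $1/\Delta$, serves that receiver with probability at least
\[
\frac1\Delta\Big(1-\frac1\Delta\Big)^{\Delta-1}\ge\frac1{3\Delta},
\]
where the left side is $1$ when $\Delta=1$. Give each subset of $Y'$ a weight equal to
$3\Delta$ times its probability. The total of all weights is at most $3t\Delta$.
\end{proof}

\end{document}
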